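# Open-loop and feedback equilibria as small-noise limits of one Merton game under a general discount function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under non-exponential discounting, Merton's problem has two standard solutions, the open-loop equilibrium and the feedback equilibrium, and they disagree. We obtain both from a single game. Wealth receives unrecorded shocks of size $\tau$, and the investor's successive selves know their wealth and past decisions only through records with noise of size $\eta$. The market has constant coefficients and a nonzero risk premium, and the discount function is positive and $C^2$. The utilities are defined on $\mathbb R$, and their absolute risk aversion is bounded away from zero and bounded with all its derivatives.

For small noise, exactly one pure history-dependent strategy with Gaussian tails satisfies the first-order equilibrium conditions. It is an equilibrium when $\tau/\eta$ is small or large, and for every ratio when the utilities are exponential or the discounting is nearly exponential. As the noise vanishes with $\tau/\eta\to k\in[0,\infty]$, its decision rule converges uniformly to a limit that depends only on $k$. These limits form a continuous curve from the open-loop equilibrium ($k=0$) to the feedback equilibrium ($k=\infty$). For every non-exponential discount function, the open-loop equilibrium is the limit if and only if $\tau/\eta\to0$. When $\tau=0$, it is the only equilibrium in this class, however small $\eta>0$ is.

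**Key words:** Merton Portfolio Problem, Non-Exponential Discounting, Time Inconsistency, Equilibrium Selection, Imperfect Monitoring, Stochastic Maximum Principle.

## 1 Introduction

*Background*

An investor who discounts non-exponentially will want to revise her plans. Since Strotz [16], her problem has been treated as a game between her successive selves. In continuous time this game has been solved in two ways.

In a *feedback* equilibrium, a self who deviates expects her successors to apply their usual rule to the new wealth. For Merton's problem this notion was developed by Ekeland & Pirvu [5] and Marín-Solano & Navas [14]; see Björk et al. [3] for the general theory. Recently, Mbodji [15] treated general utilities on $(0,\infty)$. Lü et al. [12] proved global well-posedness of uniformly elliptic equilibrium HJB equations with bounded smooth data.

In an *open-loop* equilibrium, introduced by Hu et al. [9], a self who deviates expects her successors' actions to stay unchanged. Alia et al. [1] solved Merton's problem in this sense, and Hamaguchi [6] extended the theory to incomplete markets and proved uniqueness.

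Comparing their formulas with those of [14], Alia et al. found different consumption rules in all three of their examples [1, Remark 6.1]. One investor in one market thus receives two prescriptions. Feedback strategies are often regarded as preferable; see He & Zhou [7, Section 4]. However, the results above take the solution concept as given, so they do not tell us which behaviour to expect.

*Novelty and Contribution*

We let the investor's information decide. Each self may use any measurable function of past prices, of a noisy record of wealth, and of a noisy record of past decisions. Wealth may also receive unrecorded shocks. Under (H1)–(H3) below, and among pure strategies with Gaussian tails, we prove the following.

1. **Without unrecorded shocks, any noise in the records selects the open-loop equilibrium.** The strategy of [1] is then the only equilibrium, although the selves are free to react to their records.
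2. **When both kinds of noise are small, their ratio determines the outcome.** There is at most one equilibrium, and its possible limits form a curve that joins the two classical solutions (Theorem 4.1).
3. **The two ends are reached only at the extreme ratios.** For the open-loop end this holds for every non-exponential discount function $\lambda$. For the feedback end it holds when $(\log\lambda)''(0)\ne0$, which includes hyperbolic discounting and proper mixtures of exponentials (Theorem 5.1).

The curve is described by a nonlocal parabolic system. We solve it on any horizon, with bounds uniform in the ratio, by continuation from the solution of [1].

Bagwell [2] showed that noise destroys a first mover's influence in pure strategies, and Maggi [13] showed that private information can restore it. Both consider two-stage games, and the idea of our model comes from them. The gap between the beliefs of a hidden deviator and those of her observers is studied in continuous time by Cisternas [4]. Our spike variation follows [1, 9]. We control diagonal terms through the derivative in the evaluation time, as do Hernández & Possamaï [8]. The logarithm of marginal utility, and the bound on the resulting weighted discount rate, are used for the feedback problem in [15]. To our knowledge, the selection theorem and the connecting system are new.

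Three limitations should be kept in mind.

- For intermediate ratios, we prove existence only for exponential utilities or nearly exponential discounting. In general we reduce existence to an explicit sign condition, and we do not know whether it always holds.
- Private randomization, which matters in Bagwell's setting [17], is not treated.
- Power and logarithmic utilities are excluded, because unrecorded Gaussian shocks can make wealth negative.

*Structure of the paper*

Section 2 sets up the game, and Section 3 reduces it to a parabolic system. Section 4 solves that system and proves the main theorem. Section 5 compares the limits with the two classical equilibria, and Section 6 computes them for exponential utility. The Appendix contains the technical proofs.

## 2 Problem formulation

### 2.1 Notations

Fix $T>0$. In a family $f^t(s,\cdot)$, the index $t\in[0,T]$ is the evaluating self and $s\in[0,T]$ is the running time. We write
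$$\bar f(s,\cdot)=f^s(s,\cdot),\qquad \dot f(s,\cdot)=\partial_tf^t(s,\cdot)\big|_{t=s},\qquad\text{so that}\quad \partial_s\bar f=\overline{\partial_sf}+\dot f .$$
The supremum norm is $|\cdot|_0$. For non-integer $m>0$, $|\cdot|_m$ is the norm of the Hölder space $C_b^m(\mathbb R)$. Constants $C$ may change from line to line.

### 2.2 Financial market and preferences

**(H1)** The interest rate $r_0\ge0$, the excess return $r\in\mathbb R^d\setminus\{0\}$ and the invertible volatility matrix $\sigma$ are constant.

Put $\Sigma=(\sigma\sigma^\top)^{-1}$ and $\kappa^2=r^\top\Sigma r>0$.

**(H2)** The discount function $\lambda\in C^2[0,T]$ is positive, and $\lambda(0)=1$.

We extend $\log\lambda$ to $[-T,0]$ by its second-order Taylor polynomial at $0$, and set $\delta_*=\max_{[-T,T]}|\lambda'/\lambda|$.

**(H3)** The utilities $\varphi,h\in C^\infty(\mathbb R)$ satisfy $\varphi',h'>0$. The functions $-\varphi''/\varphi'$ and $-h''/h'$ have positive lower bounds and are bounded with all their derivatives.

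For example, finite sums of exponential utilities satisfy (H3).

### 2.3 Records, policies and wealth process

Let $\tau\ge0$ and $\eta>0$, and put
$$k=\tau/\eta,\qquad \alpha=r_0-k,\qquad b(s)=\tau e^{r_0s}.$$
A policy $u=(c,\pi)$ consists of a consumption rate and the amounts held in the stocks. True wealth $\mathsf X$ and the two records $Y,\tilde Y$ follow
$$d\mathsf X=(r_0\mathsf X+\pi^\top r-c)\,ds+\pi^\top\sigma\,dW+b\,dB^0,\qquad \mathsf X_0=x_0+\sqrt{\tau\eta}\,\xi,$$
$$dY=\eta^{-1}e^{-r_0s}\mathsf X\,ds+dB^1,\qquad d\tilde Y=\eta^{-1}u\,ds+dB^2 .$$
The Brownian motions $W,B^0,B^1,B^2$ and the standard normal variable $\xi$ are independent. Each self sees the past of $(W,Y,\tilde Y)$ and nothing else.

By the Kalman–Bucy theorem [11, Chapters 11–12], the conditional law of $\mathsf X_s$ is Gaussian with variance $\tau\eta e^{2r_0s}$. Indeed, $\tau\eta$ is the stationary solution of the Riccati equation $v'=\tau^2-v^2/\eta^2$. We take the resulting filtered model as the definition of the game.

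Let $(W,Y,\tilde Y)$ be a standard Brownian motion under $\mathbb P^0$, with augmented filtration $(\mathcal F_s)$. For a progressively measurable $u$ with $\int_0^T|u|^2ds<\infty$, define the estimated wealth $X$ and the likelihood $L^u$ by
$$dX=(\alpha X+\pi^\top r-c)\,ds+\pi^\top\sigma\,dW+b\,dY,\qquad X_0=x_0,\tag{2.1}$$
$$dL^u=\eta^{-1}L^u\big(e^{-r_0s}X\,dY+u^\top d\tilde Y\big),\qquad L^u_0=1.$$
When $L^u$ is a martingale, put $d\mathbb P^u=L^u_T\,d\mathbb P^0$. Define the innovations
$$B=Y-\eta^{-1}\!\int_0^\cdot e^{-r_0s}X\,ds,\qquad \tilde B=\tilde Y-\eta^{-1}\!\int_0^\cdot u\,ds .$$
Then $(W,B,\tilde B)$ is a $\mathbb P^u$-Brownian motion with the martingale representation property, and
$$dX=(r_0X+\pi^\top r-c)\,ds+\pi^\top\sigma\,dW+b\,dB.\tag{2.2}$$
With $g(x)=\mathbb E\,h(x+e^{r_0T}\sqrt{\tau\eta}\,\xi)$, the objective of self $t$ is
$$J(t,u)=\mathbb E^u\Big[\int_t^T\lambda(s-t)\varphi(c_s)\,ds+\lambda(T-t)g(X_T)\,\Big|\,\mathcal F_t\Big].$$

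**Definition 2.1 (Admissible strategy).** A strategy $u$ is admissible if $L^u$ is a martingale and, for some $\epsilon>0$,
$$\mathbb E^u\exp\big(\epsilon\sup_s|X_s|^2\big)+\sup_s\mathbb E^u\exp\big(\epsilon|u_s|^2\big)<\infty .$$

Strategies that agree $ds\otimes d\mathbb P^0$-a.e. are identified. No continuity or Markov property is required.

In particular, $u$ is admissible if $\pi$ is bounded and $c$ grows at most linearly in the running supremum of $|(X,W,Y,\tilde Y)|$. Gronwall's lemma gives Gaussian tails under $\mathbb P^0$, so Novikov's criterion applies on short intervals. Gronwall's lemma then gives Gaussian tails under $\mathbb P^u$.

## 3 Equilibrium strategies

For $t<T$ and a bounded $\mathcal F_t$-measurable vector $v=(v_c,v_\pi)$, let
$$u^\varepsilon=u+v\,1_{[t,t+\varepsilon)} .$$
Later selves apply the same functions of the records as before. The law of the records changes, so they may react to the deviation. All these laws are equivalent, so there are no off-path beliefs to specify.

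**Definition 3.1 (Equilibrium).** An admissible $u$ is an equilibrium if, for all such $t$ and $v$,
$$\varepsilon^{-1}\big(J(t,u^\varepsilon)-J(t,u)\big)^+\to0\quad\text{in probability as }\varepsilon\downarrow0 .$$

### 3.1 Adjoint processes and a necessary condition

Fix an admissible $u$, work under $\mathbb P^u$, and write $\mathbb E_s$ for conditional expectation given $\mathcal F_s$. Put
$$\Xi^t=\int_0^T\lambda(s-t)\varphi(c_s)\,ds+\lambda(T-t)g(X_T).$$
The first-order adjoint equations are
$$\begin{aligned}
dy^t&=(\zeta^t)^\top dW+Z^t\,dB+(\tilde Z^t)^\top d\tilde B,& y^t_T&=\Xi^t,\\
dp^t&=-(\alpha p^t+\eta^{-1}e^{-r_0s}Z^t)\,ds+(q^t)^\top dW+Q^t\,dB+(\tilde Q^t)^\top d\tilde B,& p^t_T&=\lambda(T-t)g'(X_T).
\end{aligned}\tag{3.1}$$

The functions $\varphi$, $g$ and their derivatives grow at most exponentially. As functions of $t$, the terminal values therefore have all moments in the Hilbert space $\mathbb H=H^1(0,T)$. We solve (3.1) in $\mathbb H$ by martingale representation. The suprema of $\|y\|_{\mathbb H}$ and $\|p\|_{\mathbb H}$, and the $L^2(ds)$ norms of the integrands, have all moments. Point evaluations are uniformly bounded on $\mathbb H$, so diagonal values such as $q^s_s$ are well defined.

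The second-order adjoint process is
$$P^t_s=\mathbb E_s\Big[e^{2\alpha(T-s)}\lambda(T-t)g''(X_T)+\frac2\eta\int_s^Te^{2\alpha(l-s)}e^{-r_0l}Q^t_l\,dl\Big].\tag{3.2}$$
We also set
$$\mathcal H^t_s(v)=\lambda(s-t)\big[\varphi(c_s+v_c)-\varphi(c_s)\big]+p^t_s(v_\pi^\top r-v_c)+v_\pi^\top\sigma q^t_s+\eta^{-1}v^\top\tilde Z^t_s .$$

**Proposition 3.2.** *Let (H1)–(H3) hold. For small $\varepsilon$, $J(t,u^\varepsilon)$ is well defined, and in $L^1(\mathbb P^u)$*
$$J(t,u^\varepsilon)-J(t,u)=\mathbb E_t\int_t^{t+\varepsilon}\mathcal H^t_s(v)\,ds+\frac\varepsilon2P^t_t\,|\sigma^\top v_\pi|^2+o(\varepsilon).\tag{3.3}$$

*Proof.* See the Appendix.

**Lemma 3.3.** *Let (H1)–(H3) hold, and write $\tilde Z=(\tilde Z_c,\tilde Z_\pi)$. Every equilibrium satisfies, $dt\otimes d\mathbb P^u$-a.e.,*
$$\varphi'(c_t)-p^t_t+\eta^{-1}\tilde Z^t_{c,t}=0,\qquad p^t_t\,r+\sigma q^t_t+\eta^{-1}\tilde Z^t_{\pi,t}=0.\tag{3.4}$$

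*Proof.* Almost every $t$ is a Lebesgue point of all the maps $s\mapsto\mathcal H_s(v)\in L^1(\Omega;\mathbb H)$ with $v\in\mathbb Q^{d+1}$. At such a $t$, (3.3) gives
$$\mathcal H^t_t(v)+\tfrac12P^t_t|\sigma^\top v_\pi|^2\le0$$
almost surely for all rational $v$, and hence for all $v$. Equality holds at $v=0$, so the gradient vanishes there. This is (3.4). ∎

### 3.2 A characterization by a verification argument

Let
$$\mathcal L^uf=f_s+(r_0x+\pi^\top r-c)f_x+\tfrac12\big(|\sigma^\top\pi|^2+b^2\big)f_{xx}.$$
Consider the following system for $V^t(s,x)$, $\theta^t(s,x)$ and a rule $\hat u(s,x)=(\hat c,\hat\pi)$:
$$\begin{cases}
\mathcal L^{\hat u}V^t+\lambda(s-t)\varphi(\hat c)=0,& V^t(T,\cdot)=\lambda(T-t)g,\\
\mathcal L^{\hat u}\theta^t+r_0\theta^t+k\,(V^t_x-\theta^t)=0,& \theta^t(T,\cdot)=\lambda(T-t)g',\\
\varphi'(\hat c)=\bar\theta,\qquad \hat\pi=-\Sigma r\,\bar\theta/\bar\theta_x .
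\end{cases}\tag{3.5}$$
Here $V^t_x$ is the value to self $t$ of a unit of wealth that her successors know about. The function $\theta^t$ is the value of a unit they have not yet noticed. They notice it at rate $k$.

We call a solution *regular* if the following hold.

- $V,\theta,\partial_tV,\partial_t\theta$ are $C^{1,2}$ in $(s,x)$. They and these derivatives are jointly continuous in $(t,s,x)$.
- $\hat u$ is continuous and uniformly Lipschitz in $x$, and $1/C\le-\bar\theta/\bar\theta_x\le C$.
- $V_x,V_{xx},\theta,\theta_x,\theta_{xx}$ and their $t$-derivatives are bounded in absolute value by $C\bar\theta$.
- $|V|+|\partial_tV|+\bar\theta\le Ce^{C|x|}$.

**Theorem 3.4.** *Let (H1)–(H3) hold, and suppose that (3.5) has a regular solution. Then $u_s=\hat u(s,X_s)$ defines the only admissible strategy that satisfies (3.4). It is an equilibrium if and only if*
$$\mathbb E_t\big[e^{2r_0(\vartheta-t)}\,\theta^t_x(\vartheta,X_\vartheta)\big]\le0\quad\text{a.s., for every }t<T.\tag{3.6}$$
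*Here $\vartheta=T\wedge(t+\mathbf e)$, where $\mathbf e$ is an independent exponential time of rate $2k$, and $\vartheta=T$ if $k=0$.*

*Proof.* **Step 1: the candidate.** With $u=\hat u(s,X)$, equation (2.1) has Lipschitz coefficients. Its solution defines an admissible strategy, because $\hat\pi$ is bounded and $\hat c$ has linear growth. Since $\eta^{-1}e^{-r_0s}b=k$, Itô's formula shows that (3.1) is solved by
$$y^t_s=\int_0^s\lambda(l-t)\varphi(c_l)\,dl+V^t(s,X_s),\qquad p^t_s=\theta^t(s,X_s),$$
with $Z=bV_x$, $\tilde Z=0$, $q=\theta_x\sigma^\top\hat\pi$ and $Q=b\theta_x$.

Thus (3.4) holds, and by (3.2) the left side of (3.6) equals $P^t_t$. The map $s\mapsto\mathcal H^t_s(v)$ is now $L^1$-continuous. For every $t$ and $v$, the difference quotient in (3.3) therefore converges to
$$\varphi(c_t+v_c)-\varphi(c_t)-\varphi'(c_t)v_c+\tfrac12P^t_t|\sigma^\top v_\pi|^2 .$$
As $\varphi$ is concave, this proves the criterion (3.6).

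**Step 2: uniqueness.** Let $u$ be any admissible strategy that satisfies (3.4). Along its own process $X$, put
$$(\delta c,\delta\pi)=u-\hat u(s,X),\qquad K=1+|\delta c|+|\delta\pi|,\qquad \mathfrak e=|\varphi'(c)-\varphi'(\hat c)|+\bar\theta\,|\delta\pi| .$$
By (H3), $\varphi'\le C|\varphi''|$ and $|\varphi'(c)-\varphi'(\hat c)|\ge\bar\theta(1-e^{-|\delta c|/C})$. Hence
$$|\varphi(c)-\varphi(\hat c)|\le C\mathfrak e,\qquad \bar\theta|\delta c|\le CK\mathfrak e .$$
Regularity then gives
$$\|(\mathcal L^u-\mathcal L^{\hat u})V\|_{\mathbb H}+\|(\mathcal L^u-\mathcal L^{\hat u})\theta\|_{\mathbb H}\le C\bar\theta\,(|\delta c|+K|\delta\pi|)\le CK\mathfrak e .\tag{3.7}$$

Define the $\mathbb H^2$-valued process $\mathbf y=(\mathbf y_1,\mathbf y_2)$ by
$$\mathbf y_1=y_s-\int_0^s\lambda(l-\cdot)\varphi(c_l)\,dl-V(s,X_s),\qquad \mathbf y_2=p_s-\theta(s,X_s).$$
It vanishes at $T$, and $\sup_s\|\mathbf y_s\|$ has all moments. Let $\mathbf z$ be its martingale integrand. Among the components of $\mathbf z$ are $Z-bV_x$, $\tilde Z$ and $q-\theta_x\sigma^\top\pi$. By (2.2), (3.1) and (3.5), the drifts of $\mathbf y_1$ and $\mathbf y_2$ are
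$$-\lambda(s-\cdot)\big[\varphi(c)-\varphi(\hat c)\big]-(\mathcal L^u-\mathcal L^{\hat u})V$$
and
$$-\alpha\mathbf y_2-\eta^{-1}e^{-r_0s}(Z-bV_x)-(\mathcal L^u-\mathcal L^{\hat u})\theta .$$

Subtracting the last line of (3.5) from (3.4) gives, on the diagonal,
$$\varphi'(c)-\varphi'(\hat c)=\mathbf y_2-\eta^{-1}\tilde Z_c,$$
$$-\bar\theta_x\,\sigma\sigma^\top\delta\pi=\mathbf y_2\,r+\sigma(q-\theta_x\sigma^\top\pi)+\eta^{-1}\tilde Z_\pi .$$
Consequently $\mathfrak e\le C(\|\mathbf y\|+\|\mathbf z\|)$, where $C$ may depend on $\eta$. By (3.7), the drift of $\mathbf y$ has norm at most $CK(\|\mathbf y\|+\|\mathbf z\|)$. Itô's formula and Young's inequality now show that, for a suitable $C_1$,
$$\exp\Big(C_1\int_{s_0}^sK_l^2\,dl\Big)\|\mathbf y_s\|^2$$
is a local submartingale for $s\ge s_0$.

Admissibility gives $\sup_s\mathbb E^u e^{\epsilon'K_s^2}<\infty$ for some $\epsilon'>0$. By Jensen's inequality, the exponential factor is square integrable on intervals of length $\epsilon'/(2C_1)$. On each such interval the process is therefore a nonnegative true submartingale. Working backwards from $T$, we obtain $\mathbf y=0$. Hence $\mathbf z=0$ and $\mathfrak e=0$, that is, $u=\hat u(s,X)$. ∎

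## 4 Equilibrium when the noise is small

For $k\in[0,\infty)$, let $(S_k)$ be the system (3.5) with $b=0$ and $g=h$. In $(S_\infty)$, the second line is replaced by $\theta^t=V^t_x$. The two extreme systems are known.

- In $(S_0)$, the function $\theta^t/\lambda(T-t)$ does not depend on $t$ and solves equation (4.1) of [1]. The rule is the open-loop equilibrium of [1, Theorem 4.1].
- In $(S_\infty)$, the rule maximizes $\varphi(c)+\mathcal L^uV^t$ at $t=s$. This is the extended HJB system of a feedback equilibrium [3, 5].

The next theorem is our main result. Supremum norms of rules are taken over $[0,T]\times\mathbb R$.

**Theorem 4.1.** *Let (H1)–(H3) hold. There are regular solutions of $(S_k)$, $k\in[0,\infty]$, with rules $\hat u_k$, and positive constants $\epsilon_0,C,k_-,k_+$, with the following properties. The constants depend only on $T$, the market and the preferences.*

*(i) For finite $k,k'$,*
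$$|\hat u_k-\hat u_{k'}|_0\le C|k-k'|,\qquad |\hat u_k-\hat u_\infty|_0\le C/k .$$

*(ii) If $\tau\ge0$, $\eta>0$ and $\tau(\tau+\eta)\le\epsilon_0$, then (3.5) has a regular solution whose rule satisfies*
$$|\hat u_{\tau,\eta}-\hat u_{\tau/\eta}|_0\le C\,\tau(\tau+\eta).$$
*No admissible strategy other than $\hat u_{\tau,\eta}(s,X_s)$ is an equilibrium.*

*(iii) The strategy in (ii) is an equilibrium in each of the following cases:*

- *(a) $\tau/\eta\le k_-$ or $\tau/\eta\ge k_+$;*
- *(b) $\varphi$ and $h$ are exponential utilities;*
- *(c) $\lambda$ is sufficiently close in $C^2[0,T]$ to a given exponential discount function.*

*In particular, if $\tau=0$, then for every $\eta>0$ the open-loop strategy $\hat u_0(s,X_s)$ is the unique equilibrium.*

We prepare the proof with a change of variable and three lemmas.

### 4.1 The logarithm of marginal utility as state variable

Put $j_\varphi(z)=(\varphi')^{-1}(e^z)$ and $R_\varphi=-j_\varphi'$, and similarly for $h$ and $g$. The risk tolerances $R_\varphi$ and $R_h$ have positive lower bounds and are bounded with all their derivatives.

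For small $\tau\eta$, the function $g$ also satisfies (H3), and for each $m$
$$|j_g-j_h|_0+|R_g-R_h|_m\le C\tau\eta .\tag{4.1}$$
Indeed,
$$g'-h'=\frac12\int_0^{\tau\eta e^{2r_0T}}\mathbb E\,h'''(\cdot+\sqrt l\,\xi)\,dl,$$
and $|h^{(n)}(x+x')|\le C_nh'(x)e^{C|x'|}$ for $n\ge1$. So $\log g'-\log h'$ is $O(\tau\eta)$ together with each derivative. The same is then true of the difference of the inverse functions.

We take $z=\log\bar\theta(s,x)$ as the new space variable. The unknowns are $\mathbf f=(R,N^t,A^t,M)$. The first three will equal $-\bar\theta/\bar\theta_x$, $RV^t_x/\bar\theta$ and $\theta^t/\bar\theta$. The fourth will equal $k(R-\bar N)$; keeping it as a separate unknown makes the estimates uniform in $k$. Define
$$\rho=M/R+\dot A,\qquad a=\kappa^2+b^2/R^2,$$
$$\mathcal Df=f_s+\big(\tfrac a2f_z+(\rho-r_0)f\big)_z+\tfrac a2f_z-r_0f,$$
$$\mathcal Ef=f_s+\tfrac a2f_{zz}+\big(\rho-r_0+\tfrac a2\big)f_z .$$
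The transformed system is
$$\begin{cases}
\mathcal DR=-R_\varphi,& R(T)=R_g,\\
(\mathcal D+\rho)N^t=-\lambda(s-t)R_\varphi,& N^t(T)=\lambda(T-t)R_g,\\
(\mathcal E+\rho)A^t=k\,\big(A^t-N^t/R\big),& A^t(T)=\lambda(T-t),\\
(\mathcal D+M/R)M=k\,\big(M+\bar N\dot A-\dot N\big),& M(T)=0 .
\end{cases}\tag{4.2}$$
The *limit system* is (4.2) with $b=0$, $g=h$ and any $k\in[0,\infty]$. For $k=\infty$, the last two equations mean that the brackets multiplying $k$ vanish.

For a family $f$, put
$$|f(s)|_m=\sup_t\big(|f^t(s,\cdot)|_m+|\partial_tf^t(s,\cdot)|_m\big),\qquad \|f\|_{m,\Lambda}=\sup_se^{-\Lambda(T-s)}|f(s)|_m,$$
and $\|f\|_m=\|f\|_{m,0}$. Fix a non-integer $m>2$. Let $\mathbb X^m$ be the Banach space of continuous quadruples $\mathbf f$ with finite $\|\mathbf f\|_m$, in which $R,M$ do not depend on $t$ and $\partial_tN,\partial_tA$ are continuous. By a *solution* of (4.2) we mean a classical solution in $\mathbb X^m$ with $\inf R>0$.

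**Lemma 4.2.** *Every solution of (4.2) satisfies $\bar A=1$. Moreover, $M=k(R-\bar N)$ if $k<\infty$, while $\bar N=R$ and $M=0$ if $k=\infty$.*

*There is a change of variable $x=\chi(s,z)$, with $\chi_z=-R$, that produces a regular solution of (3.5), or of $(S_k)$ in the case of the limit system. It satisfies*
$$\hat c=j_\varphi(z),\quad \hat\pi=\Sigma rR,\quad V^t_x=e^zN^t/R,\quad \theta^t=e^zA^t,$$
$$\chi_s-r_0\chi+j_\varphi=\tfrac a2R_z+\big(\kappa^2+\rho-r_0-\tfrac a2\big)R,\qquad \chi(T)=j_g .\tag{4.3}$$

*If $\|\mathbf f\|_m$, $1/R$ and $b$ are bounded by a fixed constant, the rules of two solutions differ uniformly by at most*
$$C\big(\|\mathbf f_1-\mathbf f_2\|_m+|b_1^2-b_2^2|_0+|j_{g_1}-j_{g_2}|_0\big).$$

*Proof.* See the Appendix.

### 4.2 Estimates uniform in the noise ratio

Let $\mathcal T=\partial_s+\frac12\kappa^2\partial_{zz}$, and let $S_l$ be the heat semigroup generated by $\frac12\kappa^2\partial_{zz}$. Define
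$$\mathcal G_kF(s)=\int_s^Te^{-k(l-s)}S_{l-s}F(l)\,dl,$$
$$\mathcal K_kF(s)=k\,\mathcal G_kF(s)+e^{-k(T-s)}S_{T-s}F(T),$$
with $\mathcal G_\infty=0$ and $\mathcal K_\infty=\mathrm{Id}$. Uniformly in $k\in[0,\infty]$ and $\Lambda\ge1$,
$$\begin{gathered}
\|\mathcal K_kF\|_{m,\Lambda}\le\|F\|_{m,\Lambda},\qquad \|\mathcal G_kF\|_m\le\|F\|_m/k,\\
\|\mathcal G_kF\|_{m,\Lambda}\le C\Lambda^{-1/2}\|F\|_{m-1,\Lambda},\qquad \|\mathcal G_kF\|_{m,\Lambda}\le C\|F\|_{m-2,\Lambda}.
\end{gathered}\tag{4.4}$$
The first two bounds hold because $S_l$ is a contraction and $\mathcal K_k$ is an average over later times. The third follows from $|S_lf|_m\le Cl^{-1/2}|f|_{m-1}$. The fourth follows from the Schauder estimate with regularity in space only [10],
$$|\mathcal G_0F(s)|_m\le C\sup_{l\ge s}|F(l)|_{m-2},$$
applied to $e^{-k(l-s)}F(l)$.

Set
$$\begin{aligned}
F_1&=(\mathcal D-\mathcal T)R+R_\varphi,& F_2&=(\mathcal D-\mathcal T+\rho)N+\lambda(s-t)R_\varphi,\\
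F_3&=(\mathcal E-\mathcal T+\rho)A,& F_4&=(\mathcal D-\mathcal T)M+M^2/R .
\end{aligned}$$
Define $\Psi\mathbf f=(R^*,N^*,A^*,M^*)$ successively by
$$\begin{aligned}
R^*&=S_{T-s}R_g+\mathcal G_0F_1,& N^*&=\lambda(T-t)S_{T-s}R_g+\mathcal G_0F_2,\\
A^*&=\mathcal K_k(N^*/R^*)+\mathcal G_kF_3,& M^*&=\mathcal K_k(\dot N^*-\bar N^*\dot A^*)+\mathcal G_kF_4 .
\end{aligned}\tag{4.5}$$
By Duhamel's formula, the solutions of (4.2) are the fixed points of $\Psi$ with $\inf R>0$. For the limit system we write $\Psi_k$.

**Lemma 4.3.** *There are $c_0,C_m>0$ such that every solution of the limit system with $k<\infty$ satisfies $R\ge c_0$ and $\|\mathbf f\|_m\le C_m$. These constants are independent of $k$, and depend on $\lambda$ only through an upper bound for $\delta_*$.*

*Proof.* See the Appendix.

From now on we replace the reciprocal function in $\Psi$ by a function, bounded with all its derivatives, that agrees with it on $[c_0/2,\infty)$. Then $\Psi$ is defined on all of $\mathbb X^m$, and its fixed points with $R\ge c_0/2$ solve (4.2).

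**Lemma 4.4.** *The limit system has at most one solution for each $k\in[0,\infty]$. There are also constants $\epsilon_1,C>0$, with the same dependence as in Lemma 4.3, such that the following holds.*

*Consider the limit system, or (4.2) with $\tau(\tau+\eta)\le\epsilon_1$. If*
$$\|\mathbf f\|_m\le C_m,\qquad R\ge c_0,\qquad \|\Psi\mathbf f-\mathbf f\|_m\le\epsilon\le\epsilon_1,$$
*then the system has a solution within distance $C\epsilon$ of $\mathbf f$. It is the limit of the iterates $\Psi^n\mathbf f$.*

*Proof.* See the Appendix.

### 4.3 Proof of Theorem 4.1

**Step 1: continuation from the open-loop solution.** For $k=0$, take
$$A^t=\frac{\lambda(T-t)}{\lambda(T-s)},\qquad M=0,\qquad\text{so that}\quad \rho=-\frac{\lambda'(T-s)}{\lambda(T-s)} .\tag{4.6}$$
The equations for $R$ and $N$ are then linear, with coefficients independent of $z$. Gaussian convolution solves them and gives $\inf R>0$. This is a solution $\mathbf f_0$.

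Suppose that $\mathbf f_k$ solves the limit system. The inequality $|e^{-kl}-e^{-k'l}|\le l|k-k'|$ shows that $\mathcal G_k-\mathcal G_{k'}$ has norm at most $C|k-k'|$ from $\|\cdot\|_{m-1}$ to $\|\cdot\|_m$. The probability measures on $[s,T]$ that define $\mathcal K_k$ and $\mathcal K_{k'}$ differ by at most $2T|k-k'|$ in total variation. Hence
$$\|\Psi_{k'}\mathbf f_k-\mathbf f_k\|_m\le C|k-k'| .$$
By Lemmas 4.3 and 4.4, we can advance $k$ in steps of a fixed size. We obtain $\mathbf f_k$ for every finite $k$, with
$$\|\mathbf f_k-\mathbf f_{k'}\|_m\le C|k-k'| .$$
By uniqueness, $\mathbf f_k$ does not depend on $m$. It is therefore bounded in every $\mathbb X^m$, uniformly in $k$.

**Step 2: the feedback end.** Let $G=N/R$. We have $\mathcal TR=-F_1$ and $\mathcal TN=-F_2$. The bound in $\mathbb X^{m+1}$ therefore bounds $\mathcal TG$, $F_3$ and $F_4$ in $\|\cdot\|_m$, uniformly in $k$.

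Duhamel's formula gives $\mathcal K_kG-G=\mathcal G_k\mathcal TG$. By (4.4), in the norm $\|\cdot\|_m$,
$$A-G=\mathcal G_k(\mathcal TG+F_3)=O(1/k).$$
Since $\bar A=1$,
$$\dot N-\bar N\dot A=R\big[(\dot G-\dot A)+(\bar A-\bar G)\dot A\big]=O(1/k).$$
Then (4.5) gives $M=O(1/k)$. It follows that
$$\Psi_\infty\mathbf f_k=\big(R,\;N,\;G,\;\dot N(1-\bar G)\big)=\mathbf f_k+O(1/k).$$
Lemma 4.4 yields a unique solution $\mathbf f_\infty$, with $\|\mathbf f_k-\mathbf f_\infty\|_m\le C/k$. Lemma 4.2 now proves (i).

**Step 3: positive noise.** Let $k=\tau/\eta$. By (4.1) and (4.4),
$$\|\Psi\mathbf f_k-\mathbf f_k\|_m\le C\tau(\tau+\eta).$$
For small $\epsilon_0$, Lemma 4.4 gives a solution of (4.2) within $C\tau(\tau+\eta)$ of $\mathbf f_k$. Lemma 4.2 turns it into a regular solution of (3.5), with the estimate in (ii). Lemma 3.3 and Theorem 3.4 exclude every other equilibrium.

**Step 4: the sign condition.** By Lemma 4.2,
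$$\theta^t_x=-\bar\theta\,(A^t+A^t_z)/R .$$
Thus (3.6) holds whenever $A+A_z\ge0$. This covers three cases.

- If $k$ and $\epsilon_0$ are small, then $A$ is $C^1$-close to the positive, $z$-independent function (4.6).
- In case (b), $R_\varphi$, $R_h$ and $R_g$ are constant. All the iterations above preserve independence of $z$, so $A_z=0$. The maximum principle gives $A>0$.
- For case (c), suppose first that $\lambda(l)=e^{-\delta l}$. For every $k$, the limit system is solved by $A^t=e^{-\delta(s-t)}$, $N=AR$ and $M=0$, with $R$ from Step 1. The map $\Psi_k$ is locally Lipschitz in $\lambda\in C^1[-T,T]$, uniformly in $k$. By Lemma 4.4, $A+A_z$ stays positive for nearby $\lambda$ and small $\epsilon_0$.

It remains to treat large $k$. Since $\bar A=1$ and $\partial_tA$ is bounded in $C^1_b$,
$$A^t+A^t_z\ge1-C(s-t)\qquad\text{for }s\ge t.$$
The process $\bar\theta(s,X_s)$ has relative drift $\rho-r_0$ and squared relative volatility $a$. Both are bounded uniformly in $k$. Hence $\mathbb E_t\bar\theta(s,X_s)/\bar\theta(t,X_t)$ lies in $[1/C,C]$. The left side of (3.6) is therefore at most
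$$-\bar\theta(t,X_t)\big(C^{-1}-C\,\mathbb E(\vartheta-t)\big).$$
As $\mathbb E(\vartheta-t)\le1/(2k)$, this is negative for large $k$. Theorem 3.4 gives (iii). ∎

## 5 Comparison with the open-loop and feedback equilibria

By Step 4, all the rules $\hat u_k$ coincide when $\lambda$ is exponential. The next result shows that this is the only such case.

**Theorem 5.1.** *Let (H1)–(H3) hold, and let $(\tau_n,\eta_n)\to(0,0)$ with $\eta_n>0$.*

*(i) If $\lambda$ is not exponential on $[0,T]$, then $\hat u_k\ne\hat u_0$ for all $k\in(0,\infty]$. Consequently, $\hat u_{\tau_n,\eta_n}\to\hat u_0$ if and only if $\tau_n/\eta_n\to0$.*

*(ii) If $(\log\lambda)''(0)\ne0$, then $\hat u_k\ne\hat u_\infty$ for all $k\in[0,\infty)$. Consequently, $\hat u_{\tau_n,\eta_n}\to\hat u_\infty$ if and only if $\tau_n/\eta_n\to\infty$.*

*Proof.* The convergence statements follow from Theorem 4.1, by passing to subsequences along which $\tau_n/\eta_n$ converges in $[0,\infty]$.

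Suppose that two limit rules coincide. Since $z=\log\varphi'(\hat c)$, they have the same $\chi$ and $R$. By (4.3) they have the same $\rho$, and then by (4.2) the same $N$.

(i) Suppose that $\hat u_k=\hat u_0$ with $k>0$, so that $\rho$ is given by (4.6). The function $l^{-1}\log\lambda(l)$ extends continuously to $[0,T]$ and is not constant. It therefore attains, at some $l_*>0$, a global extremum different from its value at $0$. We treat a maximum; for a minimum all inequalities are reversed.

Let $t=T-l_*$ and $\Theta(s)=\lambda(T-t)/\lambda(T-s)$. By the choice of $l_*$, we have $\lambda(s-t)\le\Theta(s)$ on $[t,T]$, with strict inequality for $s<T$ close to $T$. Since $\Theta'+\rho\Theta=0$,
$$(\mathcal D+\rho)(\Theta R-N^t)=-\big(\Theta-\lambda(s-t)\big)R_\varphi ,$$
with zero terminal value. The Feynman–Kac formula gives $N^t/R<\Theta$ on $[t,T)\times\mathbb R$.

If $k=\infty$, this says that $A^t<\Theta$. If $k<\infty$, the same inequality follows from
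$$(\mathcal E+\rho-k)(\Theta-A^t)=-k(\Theta-N^t/R).$$
At $s=t$ it reads $1<1$, a contradiction.

(ii) Suppose that $\hat u_k=\hat u_\infty$ with $k<\infty$. Let $A$ belong to $\mathbf f_k$, and put $G=N/R$ and $\Delta=A-G$. Lemma 4.2 gives $\bar N=R$ and $M=0$ for both solutions. Hence $\dot A=\dot G=\rho$, and $\dot\Delta=0$. From (4.2),
$$(\mathcal E+\rho-k)\Delta^t=H^t,\qquad \Delta^t(T)=0,$$
where
$$H^t=\kappa^2\frac{R_z}RG^t_z+\frac{R_\varphi}R\big(\lambda(s-t)-G^t\big).$$

For fixed $R$ and $\rho$, the equations for $N$ and $A$ are linear. By (H2), we can differentiate them twice in $t$. The derivatives are bounded in every $C^m_b$ and, by their equations, are Lipschitz in $s$ with values in these spaces. Write $\ddot f$ for the diagonal value of $\partial_t^2f$.

Since $G^t(T)=\lambda(T-t)$, we have $\partial_t^2H\to0$ uniformly as $s\to T$. Hence $\partial_t^2\Delta=o(T-s)$. Differentiate the equations for $\Delta$ and $A$ once in $t$, and restrict to the diagonal. Using $\dot\Delta=0$, we get
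$$\dot H=-\ddot\Delta=o(T-s),\qquad (\mathcal E+\rho)\rho=\ddot A .\tag{5.1}$$

As $s\to T$, we have $\rho\to-\lambda'(0)$ and $\ddot A\to\lambda''(0)$ in every $C^m_b$. The second identity in (5.1) then gives $\rho_s\to(\log\lambda)''(0)$ in $C^1_b$. Therefore
$$\dot H=\kappa^2\frac{R_z}R\rho_z-\frac{R_\varphi}R\big(\lambda'(0)+\rho\big)=(T-s)(\log\lambda)''(0)\frac{R_\varphi}R+o(T-s).$$
This contradicts the first identity in (5.1). ∎

**Remark 5.2.** For non-exponential $\lambda$, the continuous curve $k\mapsto\hat u_k$ is not constant, so it contains a continuum of different rules. For exponential utilities, each of them is a limit of unique equilibria. Knowing that the investor's information is almost perfect therefore does not determine her behaviour.

## 6 Exponential utility function

Let $\varphi(x)=h(x)=-e^{-\gamma x}/\gamma$ with $\gamma>0$. The limit system does not depend on $z$, and $R=1/(\gamma\phi)$, where
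$$\frac1{\phi(s)}=e^{-r_0(T-s)}+\int_s^Te^{-r_0(l-s)}\,dl .$$
Put $n(s)=\exp(-\int_s^T\rho\,dl)$ and $G=N/R$. The second equation of (4.2) gives
$$n(s)G^t(s)=\lambda(T-t)+\phi(s)\int_s^Te^{-r_0(l-s)}\big[\lambda(l-t)n(l)-\lambda(T-t)\big]dl .$$
The third reads $(nA^t)_s=k(nA^t-nG^t)$. The identity $\bar A=1$ thus becomes the *linear* Volterra equation
$$n(t)=\lambda(T-t)+\int_t^T\mu_k(t,l)\big[\lambda(l-t)n(l)-\lambda(T-t)\big]dl,$$
with kernels
$$\mu_k(t,l)=\int_t^lke^{-k(s-t)}\phi(s)e^{-r_0(l-s)}\,ds,\qquad \mu_\infty(t,l)=\phi(t)e^{-r_0(l-t)} .$$
By (4.3), the limit rule is
$$\hat c_k(s,x)=\phi(s)x+\psi(s)-\frac1\gamma\log n(s),\qquad \hat\pi_k(s)=\frac{\Sigma r}{\gamma\phi(s)},$$
where
$$\psi'=\phi\psi-\frac1\gamma\Big(\phi\log n+\frac{\kappa^2}2-r_0\Big),\qquad \psi(T)=0 .$$
For $k=0$ the kernel vanishes and $n(t)=\lambda(T-t)$, which recovers formulas (5.17)–(5.18) of [1]. In this example the noise ratio affects consumption and leaves the portfolio unchanged.

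## 7 Appendix

**Proof of Proposition 3.2.** Fix $t$ and omit it as a superscript. Let $t'=t+\varepsilon$ and $\nu(s)=\eta^{-1}e^{-ks}$. By (2.1), the deviation changes $X_s$ by $e^{\alpha s}D_s$ for $s\ge t$, where
$$D_s=\int_t^{s\wedge t'}e^{-\alpha l}\big[(v_\pi^\top r-v_c)\,dl+v_\pi^\top\sigma\,dW_l\big].$$
The ratio $L^{u^\varepsilon}/L^u$ is the stochastic exponential of
$$\int_t^\cdot\nu D\,dB+\eta^{-1}\int_t^{\cdot\wedge t'}v^\top d\tilde B .$$
Its integrands depend only on $\mathcal F_t$ and on the later increments of $W$. Conditioning on these shows that it has mean one, so it is a martingale. Since $D/\sqrt\varepsilon$ has Gaussian tails uniformly in $\varepsilon$, the ratio is bounded in any given $L^n$ for small $\varepsilon$. Thus $J(t,u^\varepsilon)$ is well defined.

Write $D=D_{t'}$, and let $L$ be the ratio at time $t'$. In any given $L^n$,
$$D=O(\sqrt\varepsilon),\qquad L=1+\eta^{-1}v^\top(\tilde B_{t'}-\tilde B_t)+O(\varepsilon).\tag{A.1}$$
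Put $I_{s,l}=\int_s^l\nu\,dB$, $I_s=I_{s,T}$ and $\Gamma_s=\int_s^T\nu^2dl$, and define
$$\Phi_s(x)=e^{xI_s-x^2\Gamma_s/2}\Big[\Xi+\lambda(T-t)\big(g(X_T+e^{\alpha T}x)-g(X_T)\big)\Big].$$
Bayes' formula gives
$$J(t,u^\varepsilon)-J(t,u)=\mathbb E_t\big[L\Phi_{t'}(D)-\Xi\big]+\mathbb E_t\Big[L\int_t^{t'}\lambda(s-t)\big(\varphi(c_s+v_c)-\varphi(c_s)\big)ds\Big].$$
In the last term, replacing $L$ by $1$ costs $O(\varepsilon^{3/2})$.

By (3.1), the drift of $e^{\alpha s}p_s$ is $-\nu Z$. Itô's formula therefore gives
$$\mathbb E_s[I_s\Xi]=\mathbb E_s\!\int_s^T\!\nu Z\,dl,\qquad \mathbb E_s[(I_s^2-\Gamma_s)\Xi]=2\,\mathbb E_s\!\int_s^T\!I_{s,l}\,\nu Z\,dl,$$
$$\mathbb E_s[I_se^{\alpha T}p_T]=\mathbb E_s\!\int_s^T\!\nu\,(e^{\alpha l}Q-I_{s,l}Z)\,dl .$$
Hence
$$\mathbb E_s\Phi_s(0)=y_s,\qquad \mathbb E_s\Phi_s'(0)=e^{\alpha s}p_s,\qquad \mathbb E_s\Phi_s''(0)=e^{2\alpha s}P_s .$$

For $|x|\le|D|$, the quantity $|\Phi_{t'}'''(x)|$ is at most $e^{|D||I_{t'}|}$ times a variable whose moments are bounded uniformly in $\varepsilon$. The exponential is bounded in any given $L^n$ for small $\varepsilon$, because
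$$2|D||I_{t'}|\le\sqrt\varepsilon\,\big(D^2/\varepsilon+I_{t'}^2\big).$$
Taylor's formula now yields
$$\mathbb E_t\big[L\Phi_{t'}(D)-\Xi\big]=\mathbb E_t\Big[(L-1)y_{t'}+Le^{\alpha t'}p_{t'}D+\tfrac12Le^{2\alpha t'}P_{t'}D^2\Big]+O(\varepsilon^{3/2}).$$
The processes $y,p,P$ are $L^2$-continuous. We treat the three terms in turn.

*First term.* Since $\mathbb E_tL=1$, we may replace $y_{t'}$ by $y_{t'}-y_t$. By (A.1), the term equals $\eta^{-1}\mathbb E_t\int_t^{t'}v^\top\tilde Z\,ds+o(\varepsilon)$.

*Second term.* We may replace $L$ by $1$ at a cost $o(\varepsilon)$, because $\mathbb E_t[(\tilde B_{t'}-\tilde B_t)D]=0$. Itô's formula then gives
$$\mathbb E_t\int_t^{t'}\big[p_s(v_\pi^\top r-v_c)+v_\pi^\top\sigma q_s-\nu Z_sD_s\big]ds .$$
By the Cauchy–Schwarz inequality, the last summand contributes at most $C\varepsilon\,(\mathbb E\int_t^{t'}Z^2ds)^{1/2}=o(\varepsilon)$ in $L^1$.

*Third term.* It equals $\frac\varepsilon2P_t|\sigma^\top v_\pi|^2+o(\varepsilon)$.

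Adding these contributions proves (3.3). ∎

**Proof of Lemma 4.2.** The coefficients of the linear operators in (4.2) are bounded, so the maximum principle applies to bounded solutions.

On the diagonal, $\mathcal D\bar N=\dot N-\rho\bar N-R_\varphi$. With $\rho=M/R+\dot A$, this gives
$$(\mathcal D+M/R)(R-\bar N)=M+\bar N\dot A-\dot N,\qquad (R-\bar N)(T)=0 .$$
If $k<\infty$, comparison with the last equation of (4.2) yields $M=k(R-\bar N)$. Then
$$(\mathcal E+\rho-k)(\bar A-1)=\dot A-\rho+k(1-\bar N/R)=0,$$
and so $\bar A=1$. If $k=\infty$, the equation for $R-\bar N$ is homogeneous. Hence $\bar N=R$, $\bar A=1$ and $M=0$.

Let $\mathcal A=\partial_s+\frac a2\partial_{zz}+(\rho-r_0-\frac a2)\partial_z$. We seek $\chi$ and $\tilde V^t$ with $\chi_z=-R$ and $\tilde V^t_z=-e^zN^t$ that satisfy
$$\mathcal A\chi=r_0\chi+\kappa^2R-j_\varphi,\qquad \mathcal A\tilde V^t=-\lambda(s-t)\varphi(j_\varphi),\tag{A.2}$$
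with terminal values $j_g$ and $\lambda(T-t)g(j_g)$. At $z=0$, these are linear ordinary differential equations, which determine $\chi(s,0)$ and $\tilde V^t(s,0)$. Using $(aR)_z=(2\kappa^2-a)R_z$, we compute
$$\partial_z\big(\mathcal A\chi-r_0\chi-\kappa^2R+j_\varphi\big)=-(\mathcal DR+R_\varphi)=0,$$
$$\partial_z\big(\mathcal A\tilde V^t+\lambda(s-t)\varphi(j_\varphi)\big)=-e^z\big((\mathcal D+\rho)N^t+\lambda(s-t)R_\varphi\big)=0 .$$
So (A.2) holds for all $z$. Its first equation is (4.3).

The map $z\mapsto\chi(s,z)$ is a bi-Lipschitz bijection of $\mathbb R$. Define $\hat u$ and $\theta$ as in the statement, and put $V^t(s,\chi(s,z))=\tilde V^t(s,z)$. Since $aR^2=\kappa^2R^2+b^2$, the chain rule and (A.2) give
$$\mathcal A[f(s,\chi)]=(\mathcal L^{\hat u}f)(s,\chi).$$
Moreover, $\mathcal A(e^zA)=e^z(\mathcal E+\rho-r_0)A$. These two identities, with $\bar\theta=e^z$ and $\partial_x=-R^{-1}\partial_z$, give (3.5), or $(S_k)$ for the limit system.

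Regularity follows from the bounds on $\mathbf f$, together with $|z|\le C(1+|x|)$ and $|\tilde V|+|\partial_t\tilde V|\le C(1+e^z)$.

Finally, the right side of (4.3) is Lipschitz in $(\mathbf f,b^2)$, uniformly in $z$. Integrating in $s$ bounds $|\chi_1-\chi_2|_0$ by the quantity in the statement. The same bound follows for the inverse maps, and then for the rules. ∎

**Proof of Lemma 4.3.** **Step 1: a bound on $\rho$.** We have $|\lambda'|\le\delta_*\lambda$. The maximum principle, applied first to $N$ and then to $A$, gives
$$N,A>0,\qquad |\partial_tN|\le\delta_*N,\qquad |\partial_tA|\le\delta_*A .$$
Since $\bar A=1$, it follows that
$$A\le e^{\delta_*T},\qquad |\dot A|\le\delta_*,\qquad |\bar N\dot A-\dot N|\le2\delta_*\bar N .$$
Using $M=k(R-\bar N)$, rewrite the last equation of (4.2) as
$$(\mathcal D-k\bar N/R)M=k(\bar N\dot A-\dot N).$$
Then
$$(\mathcal D-k\bar N/R)(2\delta_*R\pm M)=-2\delta_*R_\varphi-2k\delta_*\bar N\pm k(\bar N\dot A-\dot N)\le0 .$$
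The terminal values are nonnegative, so $|M|\le2\delta_*R$. Hence $|\rho|\le3\delta_*$, whatever the value of $k$.

**Step 2: supremum bounds.** Put $\beta=\rho-r_0+\kappa^2/2$. As $b=0$,
$$\mathcal Df=\mathcal Tf+(\beta f)_z-r_0f,\qquad \mathcal Ef=\mathcal Tf+\beta f_z .$$
We use (4.5) and the bound $|S_lf_z|_0\le Cl^{-1/2}|f|_0$. For $f=R$ and $f=N$, they give
$$\|f\|_{0,\Lambda}\le C+C\Lambda^{-1/2}\|f\|_{0,\Lambda}.$$
Taking $\Lambda$ large bounds $R$ and $N$, and therefore $M$.

For the lower bound, let $w$ solve $\mathcal Dw=0$ for $s<l$, with $w(l)=1$. The same estimate gives $|w(s)-1|_0\le C\sqrt{l-s}$. Since $\mathcal DR\le0$, comparison shows that $\inf R(s)\ge\frac12\inf R(l)$ whenever $l-s$ is below a fixed positive number. Iterating from $T$ gives $R\ge c_0$.

**Step 3: Hölder bounds.** The product and interpolation inequalities in Hölder spaces give
$$|f_1f_2|_m+|f_1\,\partial_zf_2|_{m-1}\le C\big(|f_1|_0|f_2|_m+|f_1|_m|f_2|_0\big).$$
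By Step 2, we also have $|1/R|_m\le C|R|_m$. At each time, therefore,
$$|F_i|_{m-1}\le C(1+|\mathbf f|_m),$$
$$|N/R|_m\le C(|N|_m+|R|_m),\qquad |\dot N-\bar N\dot A|_m\le C(|N|_m+|A|_m).$$
Applying (4.4) to the four formulas (4.5) in order, we obtain
$$\|\mathbf f\|_{m,\Lambda}\le C+C\Lambda^{-1/2}\|\mathbf f\|_{m,\Lambda},$$
with $C$ independent of $k$ and $\Lambda$. A large $\Lambda$ completes the proof. ∎

**Proof of Lemma 4.4.** Each $F_i$ is the sum of a first-order expression in $\mathbf f$ and $b^2$ times a second-order expression. At time $s$, both depend only on $\mathbf f(s)$. On bounded sets they are Lipschitz from $|\cdot|_m$ to $|\cdot|_{m-1}$ and $|\cdot|_{m-2}$, respectively.

Apply (4.4) to $R^*$ and $N^*$, then to $A^*$, and then to $M^*$. On each bounded subset of $\mathbb X^m$, this gives
$$\|\Psi\mathbf f_1-\Psi\mathbf f_2\|_{m,\Lambda}\le C\big(\Lambda^{-1/2}+|b|_0^2\big)\|\mathbf f_1-\mathbf f_2\|_{m,\Lambda},\tag{A.3}$$
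with $C$ independent of $k\in[0,\infty]$ and $\Lambda\ge1$.

Given two solutions of the limit system, truncate the reciprocal below both of their lower bounds on $R$, and take $\Lambda$ large. Then (A.3) shows that they coincide.

For existence, work in the ball of radius $C_m+1$. Fix $\Lambda$, and then $\epsilon_1$, so that the constant in (A.3) is at most $1/2$ and
$$2e^{\Lambda T}\epsilon_1\le\min(1,c_0/2).$$
By induction, the iterates $\Psi^n\mathbf f$ stay within $2\epsilon$ of $\mathbf f$ in $\|\cdot\|_{m,\Lambda}$, and hence within $2e^{\Lambda T}\epsilon$ in $\|\cdot\|_m$. They remain in the ball and converge to a fixed point with $R\ge c_0/2$. This fixed point solves the system. ∎

## References

[1] I. Alia, F. Chighoub, N. Khelfallah, J. Vives, Time-consistent investment and consumption strategies under a general discount function, arXiv preprint, May 2017.

[2] K. Bagwell, Commitment and observability in games, *Games Econom. Behav.* 8 (1995).

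[3] T. Björk, M. Khapko, A. Murgoci, On time-inconsistent stochastic control in continuous time, *Finance Stoch.* 21 (2017).

[4] G. Cisternas, Two-sided learning and the ratchet principle, *Rev. Econom. Stud.* 85 (2018).

[5] I. Ekeland, T. A. Pirvu, Investment and consumption without commitment, *Math. Financ. Econ.* 2 (2008).

[6] Y. Hamaguchi, Time-inconsistent consumption-investment problems in incomplete markets under general discount functions, *SIAM J. Control Optim.* 59 (2021); arXiv:1912.01281.

[7] X. D. He, X. Y. Zhou, Who are I: time inconsistency and intrapersonal conflict and reconciliation, arXiv:2105.01829.

[8] C. Hernández, D. Possamaï, Me, myself and I: a general theory of non-Markovian time-inconsistent stochastic control for sophisticated agents, *Ann. Appl. Probab.* 33 (2023); arXiv:2002.12572.

[9] Y. Hu, H. Jin, X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control, *SIAM J. Control Optim.* 50 (2012).

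[10] N. V. Krylov, E. Priola, Elliptic and parabolic second-order PDEs with growing coefficients, *Comm. Partial Differential Equations* 35 (2010).

[11] R. S. Liptser, A. N. Shiryaev, *Statistics of Random Processes II*, 2nd ed., Springer, 2001.

[12] Q. Lü, B. Ma, H. Wang, Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784.

[13] G. Maggi, The value of commitment with imperfect observability and private information, *RAND J. Econom.* 30 (1999).

[14] J. Marín-Solano, J. Navas, Consumption and portfolio rules for time-inconsistent investors, *European J. Oper. Res.* 201 (2010); arXiv:0901.2484.

[15] O. Mbodji, Time consistent portfolio strategies for a general utility function, arXiv:2602.18157.

[16] R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, *Rev. Econom. Stud.* 23 (1955).

[17] E. van Damme, S. Hurkens, Games with imperfectly observable commitment, *Games Econom. Behav.* 21 (1997).
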